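# Squarefree Integers Limit How Exact a Plug-in Formula Can Be: Sharp Fast-Sampling Regret Rates for Event-Triggered Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

In event-triggered estimation of a sampled scalar Wiener process, certainty equivalence has linear regret unless its plug-in map returns the optimal sampled threshold. We determine how close a fixed formula can come as the sampling interval $\Delta$ tends to zero. The formula may use any o-minimal operations (roots, exponentials, branching, finite tables, finite-dimensional optimisation) and $k$ non-nested periodic operations, such as sines or roundings. Let $s_1,s_2,\ldots=1,2,3,5,6,7,10,\ldots$ be the squarefree integers. Outside a set of density zero in $1/\sqrt\Delta$, every such formula accumulates regret at a linear rate of at least
$$\exp\Big(-\big(2\sqrt{2\pi s_{k+1}}+o(1)\big)\,\frac{\beta^*}{\sigma\sqrt\Delta}\Big),$$
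where $\beta^*$ is the continuous-time threshold and $\sigma$ the volatility. We construct a formula that attains this bound, including the prefactor and the constant in the averaged rate. For $k=0$ it is the root of a quintic. If a formula of this kind is real-analytic on a half-line of parameters, it is exact at only finitely many points of each compact subinterval. Non-nesting is essential: with one rounding inside another, every exponent is attainable.

## 1 Introduction

A certainty-equivalent learner estimates parameters and then evaluates a formula. Anonymous (2027), which we call the source paper, shows that the second step can decide the order of regret. The exact map gives regret of order $\log\tau$ over a horizon $\tau$. The continuous-time formula gives linear regret at a rate of order $\Delta$, and its continuity correction at a rate of order $\Delta^2$. This leaves open how much better a formula can do.

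**Setting.** A sensor samples a Wiener process every $\Delta$ time units. It pays to report over a lossy channel once the receiver's error crosses a threshold. The volatility and the loss rate are estimated online.

**The first barrier.** One algebraic equation captures the corrections to the optimal threshold at every power of $\Delta$. What it misses is exponentially small and oscillates, so no o-minimal formula can remove it. One sine can, but a smaller oscillation lies underneath.

**The hierarchy.** The oscillations come from the roots $\sqrt{2\pi n}\,(1\pm i)$ of $e^{z^2/2}=1$. Mode $4$ is a harmonic of mode $1$ and needs no new sine. Each squarefree mode has a new, rationally independent frequency, and we prove that it must be paid for.

| periodic operations $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| first mode out of reach, $s_{k+1}$ | 1 | 2 | 3 | 5 | 6 | 7 | 10 |
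| best exponent, $2\sqrt{2\pi s_{k+1}}$ | 5.01 | 7.09 | 8.68 | 11.21 | 12.28 | 13.26 | 15.85 |

**Contributions.** All results concern the scalar Gaussian model and the formulas of Definition 1. The asymptotics are for $\Delta\to0$ with $k$ fixed.

1. **The optimum beyond all orders** (Prop. 4). We locate the optimal threshold to any exponential accuracy and show that no squarefree mode cancels.
2. **A tracking bound** (Lemma 5). A formula with $k$ phases cannot follow $k+1$ independent oscillations of separated sizes, even with nonlinear phases.
3. **The optimal rate and constant** (Thm. 6). The lower bound and the construction match for every $k$.
4. **The price of an exponent** (Cor. 7). We find the exact number of periodic operations needed for a prescribed exponent.

## 2 Setup

**Model.** The source has diffusion coefficient $\sigma^2$. A report is retransmitted until it succeeds, and then resets the error to zero. Each attempt costs $\rho c_0$ and succeeds with probability $q$. Squared error is charged at rate $\lambda$.

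**Exact sampled cost.** Let $X_j$ be a standard Gaussian random walk from $0$. For $y>0$ put
$$N=\min\{j\ge1:|X_j|\ge y\},\qquad M(y)=\mathbb EN,\qquad U(y)=\mathbb E\sum_{j<N}X_j^2 .$$
By renewal-reward (source paper, eq. (3)), the threshold $\sigma\sqrt\Delta\,y$ has cost rate $\lambda\sigma^2\Delta\,(j_\theta(y)+\frac12)$, where
$$j_\theta(y)=\frac{\theta+U(y)}{M(y)},\qquad \theta=\frac{\rho c_0}{q\lambda\sigma^2\Delta^2}.$$
Write $\mathcal E(y;\theta)=j_\theta(y)-\inf j_\theta$ for the excess cost. The continuous-time threshold satisfies $\beta^*/(\sigma\sqrt\Delta)=(6\theta)^{1/4}$, so fast sampling means $\theta\to\infty$.

**Formulas.** Fix an o-minimal structure containing the exponential and the restricted analytic functions, and call its definable sets and functions *tame*. Such structures exist and may include the normal distribution function (van den Dries & Miller, 1994; Speissegger, 1999). Tameness is preserved by composition, branching, inversion and minimisation over finitely many real variables.

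We use three standard facts (van den Dries, 1998):

- A tame function of one variable is piecewise $C^2$ and monotone, with finitely many pieces, and its derivative is tame.
- The boundary of a tame set is Lebesgue null.
- The members of a tame family have a uniformly bounded number of connected components.

**Definition 1 ($k$-phase formula).** A $k$-phase formula is a positive function on a half-line of the form
$$f(\theta)=F\big(\theta,\{\phi_1(\theta)\},\ldots,\{\phi_k(\theta)\}\big),$$
where $F,\phi_1,\ldots,\phi_k$ are tame and $\{\cdot\}$ is the fractional part.

One phase provides the sine, cosine and integer part of a tame expression, and any finite set of its harmonics. Zero phases already allow a Nyström solver of any fixed size followed by exact minimisation. They also allow the spline table with an asymptotic tail that the source paper implements.

**Regret.** After each report the learner estimates $\sigma^2$ by quadratic variation and $q$ by the success frequency. It projects the estimates onto a compact subset of $(0,\infty)\times(0,1]$ with the truth in its interior, and plays $\hat\sigma\sqrt\Delta\,f(\hat\theta)$. Regret is the expected cost of the cycles completed by time $\tau$, minus $\tau$ times the best threshold's cost rate.

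**Lemma 2 (linear rate).** *Suppose $f$ is defined and bounded on the range of $\hat\theta$ and continuous at the true $\theta$. Then*
$$\lim_{\tau\to\infty}\frac{\mathrm{Regret}(\tau)}{\tau}=\mathcal L_f:=\lambda\sigma^2\Delta\,\mathcal E_f,\qquad \mathcal E_f:=\mathcal E(f(\theta);\theta).$$
*A $k$-phase formula has at most countably many discontinuities.*

This is the linear branch of the source paper's dichotomy, with the excess cost left unexpanded. All proofs are in Appendix A.

## 3 The optimum is algebraic to all orders and oscillates beyond them

Let $H$ be the first positive value of the walk. Let $O_\infty$ be the limiting overshoot, which has density $\mathbb P(H>h)/\mathbb EH$, and put $\Psi(z)=\mathbb Ee^{zO_\infty}$. For $n\ge1$ define
$$\omega_n=\sqrt{2\pi n},\qquad z_{\pm n}=\omega_n(1\pm i),\qquad \gamma_{\pm n}=\Psi(-z_{\pm n}).$$
The first and third cumulants of $O_\infty$ are
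$$\kappa=-\zeta(1/2)/\sqrt{2\pi},\qquad \kappa_3=\zeta(3/2)/(2\pi)^{3/2}.$$
With $\tilde y=y+\kappa$, set
$$M_0(y)=\tilde y^2+\tfrac14,\qquad U_0(y)=\tfrac16\tilde y^4-\tfrac14\tilde y^2+\tfrac23\kappa_3\tilde y-\tfrac7{96}.$$
For a polynomial $p$, let $T_np=\sum_{j\ge1}z_n^{-j}p^{(j)}$.

**Lemma 3 (exit moments).** *No $\gamma_n$ is zero. Let $R>0$ differ from every $\omega_n$, and let $I=\{n\ne0:\omega_{|n|}<R\}$. There are functions $\tilde c_n(\xi)=\gamma_n\xi_n+O(|\xi|^2)$, holomorphic near $0\in\mathbb C^I$, such that as $y\to\infty$*
$$M(y)=M_0(y)-\sum_{n\in I}\tilde c_n\big((e^{-z_my})_{m\in I}\big)\,T_nM_0(y)+O(y^4e^{-Ry}).$$
*The same formula holds with $U,U_0$ in place of $M,M_0$.*

For $\theta\ge1$, define the *algebraic threshold* $x=x(\theta)=u-\kappa$, where $u$ is the unique root in $(1,\infty)$ of
$$\big(u^2+\tfrac14\big)^2-2\kappa_3u+\frac{\kappa_3}{2u}=6\theta. \tag{1}$$
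Keeping only the first term on the left gives the source paper's two-term expansion. The map $\theta\mapsto x$ is increasing and tame, and $x=\beta^*/(\sigma\sqrt\Delta)-\kappa+o(1)$. From now on we use $x$ as the parameter.

For the $j$-th squarefree integer $s_j$, put
$$A_j(x)=\frac{|\gamma_{s_j}|}{\pi s_j\,x}\,e^{-\omega_{s_j}x},\qquad \nu_j=\frac{\omega_{s_j}}{2\pi},\qquad \chi_j=\arg(i\gamma_{s_j}).$$
The $\nu_j$ are linearly independent over $\mathbb Q$, because the numbers $\sqrt{s_j}$ are (Besicovitch, 1940).

**Proposition 4 (the cost near its minimum).** *Fix $k\ge0$ and write $\nu=(\nu_1,\dots,\nu_{k+1})$. There are tame functions $Y_0=x,Y_1,\ldots,Y_k$ and $Y$, defined for large $x$, with the following properties as $x\to\infty$.*

*(a) For $1\le j\le k+1$, uniformly in $t\in[0,1)^{k+1}$,*
$$Y(x,t)=Y_{j-1}(x,t_1,\ldots,t_{j-1})+A_j(x)\big(\cos(2\pi t_j-\chi_j)+o(1)\big). \tag{2}$$
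*For $j=k+1$ the $o(1)$ term is zero.*

*(b) Uniformly in $y>0$,*
$$\min\Big\{\frac{\mathcal E(y;\theta)}{A_{k+1}^2},\,6\Big\}=\frac23\min\Big\{\Big(\frac{y-Y(x,\{\nu x\})}{A_{k+1}}\Big)^2,\,9\Big\}+o(1). \tag{3}$$

*Proof sketch.* After rescaling, the cost is analytic in $1/u$ and the quantities $e^{-z_nx}$, up to a negligible error. So is its minimiser. A squarefree mode cannot be a product of other modes, so its coefficient is a single linear term, which we compute.

## 4 With $k$ phases a formula cannot track $k+1$ oscillations

The next lemma does not involve the random walk.

**Lemma 5 (tracking).** *Let $\nu_1,\dots,\nu_{k+1}$ be rationally independent. Let $A_1,\dots,A_{k+1}$ be positive tame functions with $A_j/A_{k+1}\to\infty$ for $j\le k$. Let $Y$ be tame and satisfy Proposition 4(a). Let $G\ge0$ be bounded, semialgebraic, and equal to $\sup G$ outside a bounded interval. Then every $k$-phase formula $f$ in the variable $x$ satisfies*
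$$\liminf_{X\to\infty}\frac1X\int_X^{2X}G\Big(\frac{f(x)-Y(x,\{\nu x\})}{A_{k+1}(x)}\Big)dx\ \ge\ \inf_{c\in\mathbb R}\int_0^1G(c-\cos2\pi t)\,dt .$$

*Proof sketch.* After slowly varying combinations are set aside, the phases of $f$ and $Y$ jointly equidistribute on a torus. A rank count gives a closed circle in that torus along which $f$ is constant and $Y$ oscillates. Tameness makes the equidistribution uniform enough to apply at the exponentially small scale $A_{k+1}$.

## 5 The best formula and its regret

Define the $k$-phase formula
$$f_k(\theta)=Y_k\big(x,\{\nu_1x\},\ldots,\{\nu_kx\}\big),\qquad x=x(\theta).$$
In particular, $f_0$ is the algebraic threshold given by (1).

**Theorem 6 (sharp limit on exactness).** *Fix $k\ge0$ and write $A=A_{k+1}$.*

*(i) Every $k$-phase formula $f$ satisfies*
$$\liminf_{X\to\infty}\frac1X\int_X^{2X}\frac{\mathcal E_f}{A^2}\,dx\ \ge\ \frac13 .$$
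*Moreover, for each $\delta\in(0,\frac12)$,*
$$\limsup_{X\to\infty}\frac1X\,\big|\{x\in[X,2X]:\mathcal E_f\le\delta A^2\}\big|\ \le\ (2\delta)^{1/4}.$$

*(ii) The formula $f_k$ attains the constant $\frac13$. As $x\to\infty$,*
$$\mathcal E_{f_k}=\tfrac23A^2\big(\cos^2(\omega_{s_{k+1}}x-\chi_{k+1})+o(1)\big).$$

*(iii) Suppose a $k$-phase formula $f$ is real-analytic on $(\theta_0,\infty)$, where $\theta_0\ge0$. Then $\mathcal E_f>0$ at all but finitely many points of each compact subinterval.*

By (i), $\mathcal E_f\ge A^2/x$ outside a set of density zero. With Lemma 2, this is the bound in the abstract.

**Corollary 7 (the price of an exponent).** *Fix $\sigma^2,q,\lambda,\rho c_0$ and $a>0$. Consider the least $k$ for which some $k$-phase formula has*
$$\mathcal L_f\le e^{-a\beta^*/(\sigma\sqrt\Delta)}\quad\text{for all small }\Delta.$$
*This $k$ equals the number of squarefree positive integers less than $a^2/(8\pi)$. It is asymptotic to $3a^2/(4\pi^3)$ as $a\to\infty$.*

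The source paper measures a map by the horizon $\tau^*$ at which the linear term overtakes its logarithmic term $C_\Delta\log\tau$. For $q<1$ it finds that $C_\Delta$ has a positive limit, so $\log\tau^*\sim\log(1/\mathcal L_f)$ as $\mathcal L_f\to0$. In those terms, the table in Section 1 gives the best possible coefficient of $\beta^*/(\sigma\sqrt\Delta)$ in $\log\tau^*$, outside sets of density zero.

**Remark 8 (nesting must be excluded).** For any $R$, a formula with one fractional part inside another achieves $\mathcal E_f=O(e^{-Rx})$ (Appendix A.6). It reads an infinite table from the digits of one real constant. This device is familiar from universal formulas (Boshernitzan, 1986).

## 6 Related work

**Plug-in regret.** The model, the dichotomy and the crossover horizon come from the source paper. It analyses particular maps and expands the optimal threshold up to $o(\Delta)$. Its van Trees bound concerns estimation error. Our bound concerns the map, and persists when the parameters are known.

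**Boundary corrections.** Corrected diffusion approximations are due to Siegmund (1979), with the full Gaussian series given by Chang & Peres (1997). The closest analytic work is Lotov (1996, 2016), who uses Wiener–Hopf factorisation to expand two-sided exit quantities with exponentially small remainders. Lemma 3 follows that method, and we claim no novelty for it. In particular, the constant $\frac14$ in $M_0$, which the source paper obtains numerically, is already in Lotov (1996); see also Mannella (2026).

Dupuis & Wang (2005) and Lai, Yao & AitSahlia (2007) give leading corrections for optimal stopping boundaries. These works construct approximations. We know of no earlier lower bound over a class of formulas for such a threshold.

**Tame functions and oscillation.** Lemma 5 draws on the equidistribution of Hardy-field functions (Boshernitzan, 1994) and of o-minimal flows on tori (Peterzil & Starchenko, 2018). The cube count in Lemma 9 is the classical Vitushkin argument (see Friedland & Yomdin, 2013). Yarotsky (2023) shows that certain fixed-size formulas with one transcendental layer are not universal. Here the target is a single function, and we find the exact error for each number of phases.

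## 7 Limitations

The formula is fixed while $\Delta\to0$. On a known compact range of $\theta$, a large enough table reaches any prescribed accuracy, and solvers that grow with $\tau$ or $1/\Delta$ are not covered. Regret rates are limits as $\tau\to\infty$ at fixed $\Delta$; we prove no finite-horizon bound uniform in $\Delta$. The error terms are not uniform in $k$. We make no claim about non-Gaussian increments, vector sources or the source paper's sequential-testing instance.

## A Proofs

Throughout, $\varphi$ is the standard normal density.

### A.1 Proof of Lemma 2

The thresholds are bounded, so cycle lengths and costs have uniformly bounded conditional second moments. There are therefore infinitely many cycles, and both estimators converge almost surely. The threshold then converges to $\sigma\sqrt\Delta f(\theta)$.

The conditional mean length and cost of a cycle are continuous in the threshold (see A.5). By the martingale strong law, the average length and cost converge to their means at the limiting threshold. Hence the cost per unit time converges almost surely to $\lambda\sigma^2\Delta(j_\theta(f(\theta))+\frac12)$. At most $\tau/\Delta$ cycles end by time $\tau$, so the cost per unit time is bounded in $L^2$, and its expectation converges too.

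The phases are continuous off a finite set. On a compact interval avoiding that set they are bounded, so $f$ is tame there and has finitely many discontinuities. ∎

### A.2 Proof of Lemma 3

**Step 1: factorisation.** Put $\ell(z)=1-\mathbb Ee^{zH}$. We use two classical facts (Feller, 1971, Chs. XII and XVIII). First, on the imaginary axis,
$$1-e^{z^2/2}=\ell(z)\ell(-z). \tag{4}$$
Second, the occupation measure of the walk before it first becomes positive is the renewal measure of the descending ladder heights. It therefore has bounded mass on unit intervals.

Integrating $\varphi(h-v)$ against this measure over $v\le0$ shows that $H$ has a density that is $O(e^{-h^2/2})$. So $\ell$ is entire of order at most two, and (4) holds on $\mathbb C$.

Since $\ell(-z)\neq0$ for $\operatorname{Re}z\ge0$, $z\ne0$, the zeros of $\ell$ are exactly $0$ and the $z_n$, all simple. Now $\Psi(z)=-\ell(z)/(z\,\mathbb EH)$, so (4) gives $(\mathbb EH)^2=\frac12$ and
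$$\Psi(z)\Psi(-z)=\frac{e^{z^2/2}-1}{z^2/2}. \tag{5}$$
It follows that $\gamma_n\ne0$ and $z_n\Psi'(z_n)=2/\gamma_n$.

The logarithm of (5) is $z^2/4+z^4/96+\cdots$, so the second and fourth cumulants of $O_\infty$ are $\frac14$ and $\frac18$. Hadamard's product for $\Psi$ gives the third cumulant as $-2\sum_{n\ne0}z_n^{-3}=\kappa_3$. The mean is $\kappa$ (Siegmund, 1979).

**Step 2: the two-sided overshoot.** Let
$$\mu(z)=\mathbb Ee^{z(|X_N|-y)},\qquad \Gamma(z)=\mathbb E\sum_{j<N}e^{zX_j}.$$
The overshoot has density at most $2M(y)\varphi(h)$. Also $M(y)=O((1+y)^2)$, because from any point the walk exits within $\lceil4y^2\rceil$ steps with probability bounded below. Telescoping $e^{zX_j}$ and using symmetry gives
$$e^{zy}\mu(z)+e^{-zy}\mu(-z)-2=2(e^{z^2/2}-1)\Gamma(z). \tag{6}$$
By (4), this reads $\mu/\ell=B+D$, where
$$B(z)=\frac{2e^{-zy}(1-\ell(z))-e^{-2zy}\mu(-z)}{\ell(z)},\qquad D(z)=2e^{-zy}\big(1-\ell(-z)\Gamma(z)\big).$$

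The function $\Gamma-1$ is the transform of an integrable density on $(-y,y)$. For fixed $y$, the Riemann–Lebesgue lemma therefore gives the following limits as $|z|\to\infty$:

- $\ell\to1$ and $\mu\to0$ in the half-plane $\operatorname{Re}z\le R$;
- the entire function $D$ tends to $0$ in the half-plane $\operatorname{Re}z\ge R$.

On the line $\operatorname{Re}z=R$, the function $1/\ell$ is bounded. By Plancherel and the two density bounds, $B$ has $L^2$ norm $O(e^{-Ry})$ on this line.

Take $w$ with $\operatorname{Re}w<R$ and $\ell(w)\ne0$. Integrate $\mu/\ell=B+D$ against $dz/(z-w)$ along the line. Close the contour to the left for $\mu/\ell$, and to the right for $D$, which contributes zero. Bound the contribution of $B$ by Cauchy–Schwarz.

The residues of $\mu/\ell$ are $-1/\mathbb EH$ at $0$ and $-c_n/\mathbb EH$ at $z_n$, where $c_n=\gamma_n\mu(z_n)/2$. Multiplying by $\ell(w)$ gives, locally uniformly in $\operatorname{Re}w<R$,
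$$\mu(w)=\Psi(w)\Big(1+\sum_{n\in I}\frac{w\,c_n}{w-z_n}\Big)+O(e^{-Ry}). \tag{7}$$

**Step 3: the coefficients.** Put $\xi_n=e^{-z_ny}$. Evaluating (6) at $z_n$ and (7) at $-z_n$ gives
$$c_n=\gamma_n\xi_n-\frac{\gamma_n^2\xi_n^2}{2}\Big(1+\sum_{m\in I}\frac{z_nc_m}{z_n+z_m}\Big)+O(e^{-Ry}).$$
This finite linear system has matrix $\mathrm{Id}+O(|\xi|^2)$. Let $\tilde c(\xi)$ solve it without the error term. Then $\tilde c_n$ has the stated form, and $c_n=\tilde c_n+O(e^{-Ry})$. Also $\tilde c_{-n}=\overline{\tilde c_n}$ whenever $\xi_{-m}=\overline{\xi_m}$ for all $m$.

**Step 4: moments.** Telescoping $X_j^2$ and $X_j^4$, as in the source paper, gives
$$M=\mathbb EX_N^2,\qquad U=\tfrac16\mathbb EX_N^4-\tfrac12\mathbb EX_N^2.$$
Multiply (7) by $e^{wy}$, use $w/(w-z_n)=-\sum_{j\ge1}(w/z_n)^j$, and compare Taylor coefficients at $w=0$. For a polynomial $p$ of degree at most four, with $\bar p(y)=\mathbb Ep(y+O_\infty)$, this gives
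$$\mathbb Ep(|X_N|)=\bar p(y)-\sum_{n\in I}\tilde c_n\,T_n\bar p(y)+O(y^4e^{-Ry}).$$
The cumulants from Step 1 give
$$\mathbb E(y+O_\infty)^2=M_0,\qquad \mathbb E(y+O_\infty)^4=\tilde y^4+\tfrac32\tilde y^2+4\kappa_3\tilde y+\tfrac5{16}.$$
Substituting proves both formulas. ∎

Taking $R=2<\omega_1$ shows that $M-M_0$ and $U-U_0$ are $O(e^{-y})$ on all of $y>0$.

### A.3 Proof of Proposition 4

Write $\omega=\omega_{s_{k+1}}$, and apply Lemma 3 with $R>2\omega$.

**Step 1: localisation.** Put
$$g=\frac{U_0'(x)}{M_0'(x)}=\frac{u^2}3-\frac14+\frac{\kappa_3}{3u},\qquad W=\theta+U_0-gM_0 .$$
Equation (1) says exactly that $W(x)=0$, and $W'(x)=0$ by the choice of $g$. Expanding the quartic $W$ gives
$$W(x+h)=h^2\Big(\frac{(h+2u)^2}6-\frac{\kappa_3}{3u}\Big).$$
For $y=x+h>0$ we have
$$j_\theta(y)-g=\frac{W(y)+O(x^2e^{-y})}{M(y)}.$$
For large $x$, $W(y)\ge h^2(x+y)^2/6$ and $M(y)=O((x+y)^2)$. When $|h|\ge1$, the error term is $o(W)$: it is $o(1)$ if $y\ge x/2$, and otherwise $W\ge x^4/24$. Hence, for a constant $c>0$,
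$$j_\theta(x+h)-g\ge c\qquad(|h|\ge1). \tag{8}$$

**Step 2: an analytic model.** Put $\varepsilon=1/u$. The functions $W(x+h)/u^2$ and $M_0(x+h)/u^2$ are, respectively,
$$V(h)=\big(\tfrac23-\tfrac{\kappa_3}3\varepsilon^3\big)h^2+\tfrac23\varepsilon h^3+\tfrac16\varepsilon^2h^4,\qquad S(h)=(1+\varepsilon h)^2+\tfrac14\varepsilon^2 .$$
Define
$$K(h,\varepsilon,\xi)=\frac{V-\sum_n\tilde c_n\big((\xi_me^{-z_mh})_m\big)T_nV}{S-\sum_n\tilde c_n\big((\xi_me^{-z_mh})_m\big)T_nS}.$$
This is holomorphic near $[-1,1]\times\{0\}\times\{0\}$, and $K(h,0,0)=\frac23h^2$. At $\xi_n=e^{-z_nx}$ it is real for real $h$. There Lemma 3 gives $j_\theta(x+h)-g=K+O(x^4e^{-Rx})$, uniformly in $|h|\le1$.

The implicit function theorem provides a holomorphic critical point $h^*(\varepsilon,\xi)$ with $h^*(\varepsilon,0)=0$. At the values of $\varepsilon$ and $\xi$ above, $\partial_h^2K=\frac43+o(1)$ on $[-1,1]$. So $h^*$ is the real minimiser, and $K(h^*)=o(1)$. Together with (8), this gives
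$$\mathcal E(x+h;\theta)=\big(\tfrac23+o(1)\big)(h-h^*)^2+O(x^4e^{-Rx})\qquad(|h|\le1), \tag{9}$$
and $\mathcal E\ge c/2$ for $|h|\ge1$.

**Step 3: the linear terms do not vanish.** At $\xi=0$,
$$\partial_{\xi_n}K=\gamma_ne^{-z_nh}\Big(-\frac{T_nV}{S}+\frac{V\,T_nS}{S^2}\Big).$$
We have $(e^{-z_nh}T_nV)'=-e^{-z_nh}V'$ and $V(0)=V'(0)=0$. Therefore, at $h=0$ and $\xi=0$,
$$\partial_h\partial_{\xi_n}K=\gamma_n\frac{T_nV(0)\,S'(0)}{S(0)^2},\qquad \partial_h^2K=\frac{V''(0)}{S(0)} .$$
Since $T_nV(0)=V''(0)/z_n^2+O(\varepsilon)$ and $S'(0)=2\varepsilon$, the coefficient of $\xi_n$ in $h^*$ is
$$-\gamma_n\frac{T_nV(0)\,S'(0)}{V''(0)\,S(0)}=-\frac{2\gamma_n}{z_n^2}\,\varepsilon\,(1+O(\varepsilon)).$$
As $z_n^2=4\pi in$, the pair $\xi_{\pm s_j}$ contributes
$$A_j(x)\big(\cos(\omega_{s_j}x-\chi_j)+o(1)\big). \tag{10}$$

**Step 4: sorting the monomials.** Expand $h^*=\sum_{\alpha\ne0}b_\alpha(\varepsilon)\xi^\alpha$. The coefficients are analytic near $0$, hence bounded and tame for large $x$. Give $\xi^\alpha$ the weight $\sum_n\alpha_n\omega_{|n|}$, so that $|\xi^\alpha|=e^{-(\text{weight})x}$. Only finitely many monomials have weight below any given bound. By Taylor's theorem, those of weight greater than $\omega$ sum to $O(e^{-(\omega+\eta)x})$ for some $\eta>0$.

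If $n=m^2s_l$, then $\xi_{\pm n}=e^{-m\omega_{s_l}x}e^{\mp2\pi imt_l}$ with $t_l=\{\nu_lx\}$. Regard the $t_l$ as free variables. Two facts follow.

- A monomial of weight less than $\omega_{s_j}$ uses only indices $|n|<s_j$. It therefore depends only on $x,t_1,\dots,t_{j-1}$.
- A monomial of weight exactly $\omega_{s_j}$ writes $\sqrt{s_j}$ as a nonnegative integer combination of the $\sqrt{s_l}$. By linear independence, it is $\xi_{s_j}$ or $\xi_{-s_j}$.

Let $Y_{j-1}$ be $x$ plus the real part of the sum of the terms of weight less than $\omega_{s_j}$. Let
$$Y=Y_k+A_{k+1}\cos(2\pi t_{k+1}-\chi_{k+1}).$$
The two facts and (10), which holds uniformly with $2\pi t_j$ in place of $\omega_{s_j}x$, prove (a). They also give $x+h^*=Y(x,\{\nu x\})+o(A_{k+1})$.

Since $R>2\omega$, the error in (9) is $o(A_{k+1}^2)$. This proves (b) for $|h|\le1$. For $|h|\ge1$, both sides of (3) eventually equal $6$. ∎

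### A.4 Proof of Lemma 5

For a probability measure $m$ on $[0,1)^d$, let $\operatorname{disc}(m)$ be the supremum of $|m(Q)-|Q||$ over axis-parallel boxes $Q$.

**Lemma 9 (uniform equidistribution).** *Fix a tame family of uniformly bounded functions $Z\ge0$ on $[0,1)^d$. Then $\int Z\,dm-\int Z\to0$ as $\operatorname{disc}(m)\to0$, uniformly over the family.*

*Proof.* By integrating over level sets, it suffices to treat a tame family of sets $E$. Take a grid of mesh $1/n$, shifted so that no vertex lies on the null set $\partial E$.

For each closed cube meeting $\partial E$, choose a face of least dimension $j\ge1$ that meets it. Then $\partial E$ misses the relative boundary of that face. So the interior of the face contains a whole connected component of the intersection of $\partial E$ with the face's affine span.

There are $O(n^{d-j})$ relevant spans. Each has a uniformly bounded number of components, and each face belongs to at most $2^d$ cubes. Hence $O(n^{d-1})$ cubes meet $\partial E$, uniformly in $E$. Approximating $E$ from inside and outside by cubes gives
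$$|m(E)-|E||\le O(1/n)+(n+1)^d\operatorname{disc}(m).$$
Let $\operatorname{disc}(m)\to0$ and then $n\to\infty$. ∎

Now write $f(x)=F(x,\{\phi(x)\})$ and $\Phi(x)=(\phi(x),\nu x)\in\mathbb R^{2k+1}$.

**Step 1: slow and fast phases.** For each integer vector $n$, the function $\langle n,\Phi'\rangle$ is eventually monotone, so it has a limit in $[-\infty,\infty]$. The vectors with limit zero form a subgroup of $\mathbb Z^{2k+1}$ with torsion-free quotient. Extend a basis of this subgroup to a basis of $\mathbb Z^{2k+1}$. In the new coordinates,
$$\phi=P_1\psi_0+Q_1\psi,\qquad \nu x=P_2\psi_0+Q_2\psi,$$
with integer matrices $P_i,Q_i$ and tame vector functions $\psi_0,\psi$. Here $\psi_0'\to0$, while every nonzero integer combination of the entries of $\psi'$ is eventually monotone and bounded away from zero.

The matrix $Q_2$ has rank $k+1$. Otherwise $n^\top Q_2=0$ for some integer $n\ne0$, and differentiating gives $\langle n,\nu\rangle=0$, a contradiction. Since $Q_1$ has only $k$ rows, there is an integer vector $v$ with
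$$Q_1v=0,\qquad Q_2v\ne0. \tag{11}$$

**Step 2: averaging over the torus.** Define
$$Z(x,w)=G\Big(\frac{F(x,\{P_1\psi_0(x)+Q_1w\})-Y(x,\{P_2\psi_0(x)+Q_2w\})}{A_{k+1}(x)}\Big).$$
This is $1$-periodic in each coordinate of $w$, and the integrand of the lemma is $Z(x,\psi(x))$.

Fix a window length $L$. For large $X$, the vector $\psi_0$ stays within sup-distance $2$ of a single integer vector $n_0$ on $[X,X+L]$. Replacing $\psi_0$ by $\psi_0-n_0$ leaves $Z$ unchanged. For $w$ in the unit cube, it also confines the arguments of all fractional parts to a box independent of $X$ and $L$. On that box the fractional part is semialgebraic. Thus all the functions $(r,w)\mapsto Z(X+Lr,w)$ on the unit cube lie in one tame family, with $X,L,n_0$ as real parameters.

Let $m_{X,L}$ be the law of $(r,\{\psi(X+Lr)\})$ for $r$ uniform on $[0,1)$. Its Fourier coefficients are
$$\int_0^1\exp\big(2\pi i(pr+\langle n,\psi(X+Lr)\rangle)\big)\,dr .$$
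They vanish if $n=0$ and $p\ne0$. If $n\ne0$ and $X$ is large, the function $pr+\langle n,\psi(X+Lr)\rangle$ has a monotone derivative of modulus at least $c_nL-|p|$, for some $c_n>0$. Integration by parts then makes the coefficient $O(1/L)$.

By Weyl's criterion, $\operatorname{disc}(m_{X,L})\to0$ as $X,L\to\infty$. Lemma 9 gives
$$\lim_{L\to\infty}\limsup_{X\to\infty}\Big|\frac1L\int_X^{X+L}\Big(Z(x,\psi(x))-\int Z(x,w)\,dw\Big)dx\Big|=0. \tag{12}$$

**Step 3: averaging over a circle.** By translation invariance,
$$\int Z(x,w)\,dw=\int\!\!\int_0^1Z(x,w+tv)\,dt\,dw.$$
Let $j$ be the first index with $l:=(Q_2v)_j\ne0$. By (11), the terms $F$ and $Y_{j-1}$ are constant along $t\mapsto w+tv$. By (2), the argument of $G$ is
$$\frac{A_j}{A_{k+1}}\big(c-\cos(2\pi lt+\chi)+o(1)\big),$$
where $c$ and $\chi$ do not depend on $t$.

If $j=k+1$, the prefactor is $1$ and the $o(1)$ term is zero. The inner integral is then at least the infimum in the lemma.

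Suppose $j\le k$. For every $c$ and every $\eta\in(0,1]$,
$$|\{t\in[0,1]:|c-\cos2\pi t|\le\eta\}|\le\tfrac2\pi\arcsin\sqrt\eta\le\sqrt\eta. \tag{13}$$
Since $A_j/A_{k+1}\to\infty$, the inner integral tends to $\sup G$, uniformly in $w$.

In both cases $\liminf_x\int Z(x,w)\,dw$ is at least the stated infimum. Cut $[X,2X]$ into windows of length $L$ and apply (12). ∎

### A.5 A stationarity lemma

**Lemma 10.** *The functions $M$ and $U$ are real-analytic on $(0,\infty)$, and every stationary point of $j_\theta$ is a global minimiser.*

*Proof.* Let $\mathcal K_yw(v)=\int_{-y}^y\varphi(z-v)w(z)\,dz$. This is a positive operator of norm less than one on $C[-y,y]$. The numbers $M(y)$ and $U(y)$ are the values at $0$ of $(\mathrm{Id}-\mathcal K_y)^{-1}$ applied to $1$ and $v^2$. After rescaling to $[-1,1]$, the kernel is analytic in $y$, which proves the first claim.

Suppose $j_\theta'(y_0)=0$, and put $g=j_\theta(y_0)$. Let $w_y$ be the even solution of $w_y=g-v^2+\mathcal K_yw_y$, extended to $\mathbb R$ by this equation. Then
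$$w_y(0)-\theta=M(y)\big(g-j_\theta(y)\big),$$
which vanishes at $y_0$ together with its derivative in $y$. On the other hand,
$$\partial_yw_y=\mathcal K_y\partial_yw_y+\big(\varphi(y-v)+\varphi(y+v)\big)w_y(y),$$
so $\partial_yw_y(0)$ is a positive multiple of $w_y(y)$. Hence $w=w_{y_0}$ vanishes at $\pm y_0$.

Differentiating in $v$ and integrating by parts gives
$$w'(v)=-2v+\int_0^{y_0}\big(\varphi(z-v)-\varphi(z+v)\big)w'(z)\,dz .$$
For $v>0$ the kernel is nonnegative, and its norm on $[0,y_0]$ is less than one. So $w'<0$ on $(0,\infty)$, and $w$ is positive exactly on $(-y_0,y_0)$.

It follows that $w\ge g-v^2+\mathcal K_yw$ for every $y$. Iterating gives $\theta=w(0)\ge w_y(0)$, that is, $j_\theta(y)\ge g$. ∎

### A.6 Proofs of Theorem 6, Corollary 7 and Remark 8

**Theorem 6(i).** Since $\theta$ is a rational function of $x$, $f$ is also a $k$-phase formula in $x$. Apply Lemma 5 with $G(r)=\min\{r^2,9\}$. The integral $\int_0^1G(c-\cos2\pi t)\,dt$ equals $c^2+\frac12$ if $|c|\le2$, and is at least $1$ otherwise. Its infimum is therefore $\frac12$, and (3) gives the bound $\frac23\cdot\frac12=\frac13$.

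By (3), for large $x$ the inequality $\mathcal E_f\le\delta A^2$ implies $|f-Y|\le\sqrt{2\delta}\,A$. Apply Lemma 5 with $G(r)=\mathbf 1\{|r|>\sqrt{2\delta}\}$ and use (13). This gives the density bound.

**(ii).** We have $f_k-Y=-A\cos(\omega_{s_{k+1}}x-\chi_{k+1})$. Substitute this into (3), where neither truncation is active.

**(iii).** By Lemma 10, $\theta\mapsto j_\theta'(f(\theta))$ is analytic and vanishes exactly where $\mathcal E_f=0$. If it had infinitely many zeros in a compact subinterval, it would vanish identically. Then $\mathcal E_f\equiv0$, contradicting (i). ∎

**Corollary 7.** We have $\Delta\asymp x^{-2}$ and $x=\beta^*/(\sigma\sqrt\Delta)+O(1)$. If $2\omega_{s_{k+1}}\ge a$, then (ii) gives $\mathcal L_{f_k}=O(x^{-4}e^{-ax})$, which suffices. If $2\omega_{s_{k+1}}<a$, the required bound would force $\mathcal E_f=o(A_{k+1}^2)$, contradicting (i).

So the least $k$ is the least with $s_{k+1}\ge a^2/(8\pi)$. The asymptotic count follows because the squarefree integers have density $6/\pi^2$. ∎

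**Remark 8.** Carry out Steps 1 and 2 of A.3 with a parameter $R'>R$. As a function of $x$, the point $h^*$ tends to zero and is eventually Lipschitz. Put $x_n=(\log n)/R'$.

Choose a real number $c^\star$ whose binary digits in positions $n^2+1,\ldots,(n+1)^2$ are the leading digits of $\frac12+h^*(x_n)$, for all large $n$. Define
$$f=x+\{2^{n^2}c^\star\}-\tfrac12,\qquad n=e^{R'x}-\{e^{R'x}\}.$$
Then $|x-x_n|=O(1/n)$, so $f-x-h^*=O(e^{-R'x})$. By (9), $\mathcal E_f=O(x^4e^{-R'x})=O(e^{-Rx})$. ∎
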